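# Tight Bounds on Policy Revision with a Growing Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sequential decision problems new actions keep arriving, and a deployed policy has to be revised to use them. We determine how much revision is unavoidable. Consider a discounted MDP with $S$ states, effective horizon $H$, and values normalized to $[0,1]$. A stationary policy must be $\varepsilon$-optimal from every state after each of $K$ additions to the action set. Given the model of the available actions, we show that an online rule changes each state's action only $O(\varepsilon^{-1}\log S)$ times, whatever the horizon and the number of actions. Standard lazy updating can need order $H/\varepsilon$ changes.

We prove a matching lower bound, which holds even for randomized policies chosen with knowledge of the future. For $\varepsilon\le 1/128$, $S\ge 66$, $H\ge2$ and $K\ge 1/\varepsilon$, the worst-case total revision is
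$$\Theta\Big(\frac S\varepsilon\,\min\{H,\ \log S,\ \log(2+\varepsilon K)\}\Big).$$
For i.i.d. arrivals, the term $\log(2+H\log K)$ joins the minimum in the expected cost. This is also tight, provided $\varepsilon$ is below an absolute constant and the minimum is at least $80\log(1/\varepsilon)$.

## Introduction

A deployed decision system rarely keeps the options it started with. Hospitals gain treatments, and recommender systems gain products. Using a new option means changing what the system does in some situations, and each such change may have to be reviewed, tested or explained to users.

Chandak et al. (2020) formalized growing action sets as *lifelong Markov decision processes*. They asked whether an agent can keep adapting one policy or should start over after every change. Their evidence for adaptation concerns values: under smoothness and support assumptions, the optimal value settles as actions accumulate. A small change in value, however, can come with a different optimal action at every state. This leads to the question we study: *over its whole lifetime, how much must a policy change in order to stay near-optimal?*

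The difficulty is that small losses add up along a trajectory. The usual remedy keeps every decision within $\varepsilon/H$ of the best one, and so revises a state up to $H/\varepsilon$ times. We show that the horizon can be replaced by $\log S$. We then construct a lifelong MDP in which this logarithm cannot be removed, even for constant $\varepsilon$ and a known schedule of arrivals. Finally, we bound the cost under two assumptions suggested by the model of Chandak et al.: a low-dimensional hidden structure among the actions, and random arrivals.

## Related Works

Chandak et al. (2020) bound the loss caused by unavailable actions (their Theorem 1) and study its limit under random arrivals (their Corollary 1). They do not bound the movement of the policy.

The closest result that we know is due to Papadimitriou and Peng (2023). They maintain the value of a finite-horizon MDP under action insertions by propagating only sufficiently large increases. In our normalization, this allows $O(H/\varepsilon)$ updates per state. Their objective is running time, which we do not address. Our cost is the *local switching cost* of Bai et al. (2019), extended to randomized policies. Their bounds measure the switching needed to explore a fixed MDP, and grow with both the horizon and the number of actions.

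Accumulation of error also arises in incremental shortest paths (Kyng, Meierhans, and Probst Gutenberg 2022). Górkiewicz and Karczmarz (2025) obtain near-linear time in directed graphs when the insertions are known in advance or all leave the source. In the second case they control the error with logarithmically many ranks, which is similar in spirit to our upper bound. These works concern deterministic transitions and running time. We know of no earlier horizon-free logarithmic bound on revision in MDPs, and no matching lower bound.

Several of our tools are borrowed. Property 1 is a shifted form of policy switching (Chang, Givan, and Chong 2004). We select the shift by region growing (Leighton and Rao 1999), with exponential weights as in online load balancing (Aspnes et al. 1997). The two-trajectory step of the lower bound is a discrete form of the classical Tanaka argument for occupation times. For random arrivals we use backwards analysis (Seidel 1993).

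## Lifelong Markov Decision Process

A lifelong MDP (L-MDP) has a finite set of $S\ge2$ states, a mean reward $R(s)$ that depends only on the state, and a discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. At change $k=1,\dots,K$, a finite nonempty batch of actions $\mathcal A_k$ arrives. It may repeat earlier actions. The MDP $\mathcal M_k$ offers $\mathcal A_1\cup\dots\cup\mathcal A_k$ at every state, and the transition law $P(\cdot|s,a)$ of an action never changes.

Chandak et al. also give each action a hidden vector $e\in\mathcal E\subseteq\mathbb R^d$. We call the L-MDP *$(\rho,d)$-smooth* if $\mathcal E$ is the unit $\ell_1$ ball and
$$\|P(\cdot|s,e)-P(\cdot|s,e')\|_1\le\rho\|e-e'\|_1\qquad\text{for all }s,e,e'.$$
We assume smoothness only where it is stated.

We rescale rewards to $[0,1]$ and normalize values as
$$V^\pi(s)=(1-\gamma)\,\mathbf E\Big[\sum_{i\ge0}\gamma^iR(s_i)\,\Big|\,s_0=s,\ \pi\Big]\in[0,1].$$
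Let $V_k$ and $Q_k$ be the optimal value functions of $\mathcal M_k$, and let $\pi_k^*$ be a deterministic optimal policy. Both functions are nondecreasing in $k$. Adding actions does not affect $V^\pi$ for a fixed $\pi$.

Policies are stationary and may be randomized. A sequence $\pi_1,\dots,\pi_K$ is *$\varepsilon$-optimal* if each $\pi_k$ is a policy of $\mathcal M_k$ with $V^{\pi_k}(s)\ge V_k(s)-\varepsilon$ for every $s$. Its *revision cost* is
$$\mathrm{Rev}=\sum_s\sum_{k=2}^K\mathrm{TV}\big(\pi_k(\cdot|s),\pi_{k-1}(\cdot|s)\big),$$
where TV is total variation distance. For deterministic policies, this counts the times that a state changes its action.

An *online rule* chooses $\pi_k$ knowing $\mathcal M_1,\dots,\mathcal M_k$. It knows neither the later batches nor the hidden vectors. Throughout, $0<\varepsilon\le1/4$, $K\ge2$, logarithms written $\log$ are to base 2, and
$$\Lambda=\min\{H,\ \log S,\ \log(2+\varepsilon K)\}.$$

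## Price of Changing Action Sets

The value of a state can rise by $\varepsilon$ at most $1/\varepsilon$ times, so one might hope that $O(S/\varepsilon)$ revisions suffice. They do if only one start distribution matters: re-solve the MDP whenever the optimal value of that distribution has risen by $\varepsilon$. Our first result shows that they do not suffice when every state matters.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $\varepsilon\le1/128$, $S\ge66$, $H\ge2$ and $K\ge1/\varepsilon$, there is an L-MDP with one action per batch in which every $\varepsilon$-optimal sequence has*
$$\mathrm{Rev}\ge c\,S\Lambda/\varepsilon .$$
*It can be made $(\rho,d)$-smooth whenever $(\rho/4)^d\ge K$.*

*Proof.* See Appendix B.

The instance is fixed before the policies are chosen, so neither foresight nor computation helps. The bound concerns the distribution of executed actions, and therefore applies to any parameterization of the policy.

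The construction has about $\Lambda$ levels. Each level has blocks of states twice as large as those of the previous level, and their values improve half as fast. Keeping any one level up to date therefore costs the same, and the levels must share the tolerance $\varepsilon$. An agent could try to maintain a few routes through the levels and steer all trajectories onto them. We rule this out by making the value perform a small random walk along each trajectory.

## Adapting to Changing Action Sets

Two natural rules fall far short of Theorem 1.

- The *restart rule* installs $\pi_k^*$ whenever the current policy stops being $\varepsilon$-optimal.
- The *lazy rule* refreshes state $s$ to $\pi_k^*(s)$ whenever $V_k(s)$ has risen by more than $\varepsilon/H$ since the last refresh of $s$. It is $\varepsilon$-optimal and changes each state at most $H/\varepsilon$ times (Appendix A).

To see their weakness, take $H\ge2$ and let all states other than two sinks move directly to a rewarding or a nonrewarding sink. If each new action raises every success probability by $3\varepsilon/H$, the lazy rule changes each of these states $\Omega(H/\varepsilon)$ times. Suppose instead that each new action raises one probability, in rotation, by $3\varepsilon$ and the others by a negligible amount. Then the restart rule changes each of these states $\Omega(S/\varepsilon)$ times.

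**Theorem 2.** *There is an online rule that produces an $\varepsilon$-optimal sequence of deterministic policies in which no state changes its action more than*
$$(8\log S+24)/\varepsilon$$
*times. Moreover, $V^{\pi_k}(s)$ is nondecreasing in $k$ for every $s$.*

*Proof.* See Appendix C.

The total cost can be smaller when there are few changes, or when the hidden structure allows few distinguishable actions.

**Theorem 3.** *There is an online rule that produces an $\varepsilon$-optimal sequence with*
$$\mathrm{Rev}\le 13\,\frac S\varepsilon\log(2+\varepsilon N),$$
*where $N=K$ in general, and $N=\min\{K,(1+2\rho H/\varepsilon)^d\}$ if the L-MDP is $(\rho,d)$-smooth.*

*Proof.* See Appendix C.

Thus revision grows at most linearly in the hidden dimension, although the number of distinguishable actions can grow exponentially. For fixed $\varepsilon\le1/128$ and $\rho\ge8$, Theorem 1 with $K=\lfloor(\rho/4)^d\rfloor$ shows that a cost of $\Omega(Sd/\varepsilon)$ occurs once $d$, $S$ and $H$ are large enough.

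**Corollary 1.** *In the parameter range of Theorem 1, the optimal worst-case revision cost is $\Theta(S\Lambda/\varepsilon)$, with or without knowledge of future batches. If $K$ is unrestricted, the optimal worst-case revision of the most-revised state is $\Theta(\min\{H,\log S\}/\varepsilon)$.*

*Proof.* Use the best of the lazy rule, Theorem 2 and Theorem 3. Theorem 1 gives both lower bounds. ∎

## Random Arrivals

In the model of Chandak et al., batches are drawn at random. If their distributions may vary with time, this includes the instance of Theorem 1. If the batches are i.i.d., the cost can be exponentially smaller per state.

**Theorem 4.** *There is an online rule that always produces an $\varepsilon$-optimal sequence and, for i.i.d. batches from any distribution, satisfies*
$$\mathbf E[\mathrm{Rev}]\le 64\,\frac S\varepsilon\log(2+H\log K).$$

*Proof.* See Appendix D.

Let $\Lambda_{\rm iid}=\min\{\Lambda,\ \log(2+H\log K)\}$. The best of our rules has expected cost $O(S\Lambda_{\rm iid}/\varepsilon)$. The next theorem matches this.

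**Theorem 5.** *Suppose $\varepsilon\le2^{-17}$ and $\Lambda_{\rm iid}\ge80\log(1/\varepsilon)$. There is an L-MDP with i.i.d. single-action batches in which, with probability at least $1/2$, every $\varepsilon$-optimal sequence has $\mathrm{Rev}\ge c\,S\Lambda_{\rm iid}/\varepsilon$. Here $c>0$ is an absolute constant.*

*Proof.* See Appendix E.

For example, fix a small $\varepsilon$ and let $K=S$ and $H=\log^2S$. As $S$ grows, the worst-case cost per state is $\Theta(\log S)$ for arbitrary arrivals and $\Theta(\log\log S)$ for i.i.d. arrivals.

## Algorithm

Our rules rest on one observation. Repairing exactly the states whose loss exceeds a threshold brings every loss down to that threshold, with no factor of $H$.

**Property 1.** *Let $\pi$ be a policy of $\mathcal M_k$, let $\theta\ge0$, and let $G=\{s:V_k(s)-V^\pi(s)>\theta\}$. Suppose $\pi'$ agrees with $\pi$ outside $G$, and at each $s\in G$ takes an action with $Q_k(s,a)\ge V_k(s)-\theta/H$. Then*
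$$V^{\pi'}\ge\max\{V^\pi,\ V_k-\theta\}.$$

*Proof.* See Appendix A.

States just above the threshold are revised for little gain. We therefore choose a threshold at which such states carry at most half of the revised weight.

**Threshold repair.** Start with $\pi=\pi_1^*$. At change $k$, keep $\pi$ if it is still $\varepsilon$-optimal. Otherwise perform the following *repair*, with an integer $L$, a spacing $\eta\le\varepsilon/L$ and positive state weights $\omega$.

1. Form $G_j=\{s:V_k(s)-V^\pi(s)>j\eta\}$ for $j=0,\dots,L$.
2. Take the least $j<L$ with $\omega(G_j)\le2\,\omega(G_{j+1})$. If there is none, take $j=L$.
3. Replace $\pi$ by $\pi_k^*$ on $G_j$.

By Property 1, the new policy is $L\eta$-optimal and no value decreases. If $j<L$, every state of $G_{j+1}$ gains more than $\eta$. Theorem 3 uses equal weights. Theorem 2 gives more weight to states that have been revised often for little gain. Appendix C specifies the parameters.

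## Discussion and Conclusion

Our results support the view of Chandak et al. that a lifelong agent need not start over, and they identify its limit. For fixed accuracy, logarithmically many revisions per state suffice for an arbitrarily long lifetime, and in the worst case they are needed.

The cost we study is change in behavior. We do not claim optimal sample or running-time bounds, and a single parameter update may change behavior at many states. Exact knowledge of the transitions is not essential for Theorem 2. If each transition law is estimated once, on arrival, to $\ell_1$ accuracy $\varepsilon/(2H)$, then all policy values are accurate to $\varepsilon/4$. Running the rule on the estimates with tolerance $\varepsilon/2$ then gives $\varepsilon$-optimal policies with twice the revision bound.

Chandak et al. also raise the removal of actions. Reversing time shows that Corollary 1 holds for a shrinking action set whose schedule is known in advance. We leave open the optimal cost when removals are not announced.

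## References

- Aspnes, J.; Azar, Y.; Fiat, A.; Plotkin, S.; and Waarts, O. 1997. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *JACM*.
- Bai, Y.; Xie, T.; Jiang, N.; and Wang, Y.-X. 2019. Provably efficient Q-learning with low switching cost. arXiv:1905.12849.
- Chandak, Y.; Theocharous, G.; Nota, C.; and Thomas, P. S. 2020. Lifelong learning with a changing action set. *AAAI*. arXiv:1906.01770.
- Chang, H. S.; Givan, R.; and Chong, E. K. P. 2004. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*.
- Górkiewicz, A., and Karczmarz, A. 2025. On incremental approximate shortest paths in directed graphs. arXiv:2502.10348.
- Kyng, R.; Meierhans, S.; and Probst Gutenberg, M. 2022. Incremental SSSP for sparse digraphs beyond the hopset barrier. *SODA*.
- Leighton, T., and Rao, S. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*.
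- Papadimitriou, C., and Peng, B. 2023. The complexity of non-stationary reinforcement learning. arXiv:2307.06877.
- Seidel, R. 1993. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*.

# Supplementary Material

## A: Preliminary

Define
$$(\mathcal T^\pi U)(s)=(1-\gamma)R(s)+\gamma\,\mathbf E[U(s_1)\mid s_0=s,\pi].$$
This operator is monotone, and its iterates converge to $V^\pi$. Hence
$$U\le\mathcal T^\pi U\quad\Longrightarrow\quad U\le V^\pi.\tag{1}$$

**Proof of Property 1.** Put $U=\max\{V^\pi,V_k-\theta\}$. For $s\notin G$,
$$U(s)=V^\pi(s)=(\mathcal T^\pi V^\pi)(s)\le(\mathcal T^{\pi'}U)(s).$$
For $s\in G$,
$$(\mathcal T^{\pi'}U)(s)\ge Q_k(s,\pi'(s))-\gamma\theta\ge V_k(s)-\theta=U(s).$$
Now apply (1). ∎

**The lazy rule.** Suppose $s$ was last refreshed at change $j\le k$, and $V_k(s)\le V_j(s)+\varepsilon/H$. Its action $a$ then satisfies
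$$Q_k(s,a)\ge Q_j(s,a)=V_j(s)\ge V_k(s)-\varepsilon/H.\tag{2}$$
Applying (1) to $U=V_k-\varepsilon$ shows that the lazy rule is $\varepsilon$-optimal. Since values lie in $[0,1]$, each state is refreshed at most $H/\varepsilon$ times.

## B: Lower Bound

### The instance

Fix $\varepsilon\le1/128$ and integers $L,w\ge1$. Set
$$\delta=\frac{16\varepsilon}{L}\le\frac18,\qquad \sigma=\frac1{16\sqrt L},\qquad T=\lfloor2^L/\delta\rfloor,\qquad M=wL^{3/2}2^L .$$
Actions $a_1,\dots,a_T$ arrive one at a time, in this order.

**States.** Level $i\in\{0,\dots,L-1\}$ has a *block* $B_{i,j}$ of $w2^i$ states for every integer $j$ with $-1\le j\sigma\le2^{L-i}$. At time $t$, this block and its states have *height*
$$h_t=\text{the number }\ \delta2^{-i}t-j\sigma\ \text{ clipped to }[0,1].$$
For $1\le t\le T$, every point of $[0,1]\cap(\delta2^{-i}t+\sigma\mathbb Z)$ is the height of some level-$i$ block. A block or state is *live* at time $t$ if its height lies in $(1/4,3/4)$.

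For $i=1,\dots,L$, there are also states $\oplus_i$ and $\ominus_i$, of constant heights 1 and 0. Under every action they move to $\oplus_{i+1}$ and $\ominus_{i+1}$ respectively, except that $\oplus_L$ and $\ominus_L$ are absorbing. The reward is 1 at $\oplus_L$ and 0 elsewhere. We call reaching $\oplus_L$ *success*.

Level $i$ has at most $2\cdot2^{L-i}/\sigma$ blocks. The number of states is therefore at most $32M+2L\le33M$.

**Actions.** Let $s$ lie in a level-$i$ block, and let $x=h_u(s)$. Action $a_u$ behaves at $s$ in one of two ways.

- *Split*, if $i\le L-2$ and $s$ is live at time $u$. Take the level-$(i+1)$ block whose height $x^-$ at time $u$ lies in $(x-2\sigma,x-\sigma]$, and the one whose height is $x^-+3\sigma$. Choose the higher block with probability $(x-x^-)/(3\sigma)\in[1/3,2/3)$, and the lower block otherwise. Move to a uniformly random state of the chosen block.
- *Exit*, otherwise. Move to $\oplus_{i+1}$ with probability $x$, and to $\ominus_{i+1}$ otherwise.

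In both cases, the expected time-$u$ height of the next state is $x$. The transition law of $a_u$ stays fixed after time $u$, while the heights continue to rise.

For $u\le t$, define the loss
$$D_t(s,a_u)=h_t(s)-\mathbf E[h_t(s')\mid s,a_u].$$
It is zero at the states $\oplus_i$ and $\ominus_i$.

**Lemma 1.** *We have $D_t(s,a_u)\ge0$, with equality when $u=t$. If $s$ is at level $i$ and is live at time $t$, then:*

1. *$D_t(s,a_u)\ge\delta/2$ whenever $t-u\ge2^i$.*
2. *If $a_u$ splits at $s$, then $h_t(s')$ takes two values $3\sigma$ apart, each with probability at least $1/3$, and its mean lies in $(1/4,3/4)$.*

*Proof.* Put $g=\delta2^{-i}(t-u)$. For an exit, the loss is $h_t(s)-h_u(s)\ge0$. If $s$ is live at time $t$, this equals $\min\{h_t(s),g\}$, which is at least $\delta$ when $t-u\ge2^i$.

For a split, $h_t(s)=\min\{1,h_u(s)+g\}$. The unclipped heights of both target blocks are positive and have risen by $g/2$. So
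$$\mathbf E[h_t(s')]\le\min\{1,\ h_u(s)+g/2\}\le h_t(s).$$
If $s$ is still live, then $h_u(s)+g/2\in(1/4,3/4)$. Both unclipped target heights are within $2\sigma\le1/8$ of this number, so neither is clipped. The loss is then exactly $g/2$, and both claims follow. ∎

By telescoping, a policy using $a_1,\dots,a_t$ succeeds from $s$ with probability $h_t(s)$ minus its expected total loss. The optimal success probability is therefore $h_t(s)$, attained by always playing $a_t$.

### Many blocks must use recent actions

Call $a_u$ *recent* at level $i$ and time $t$ if $t-2^i<u\le t$. For a given policy, let $f_t(B)$ be the probability of choosing a recent action, averaged over the states of block $B$.

**Lemma 2.** *Suppose a policy uses only $a_1,\dots,a_t$ and succeeds with probability at least $h_t(s)-2\varepsilon$ from each level-0 state $s$. Then*
$$\sum_{B\text{ live at }t}f_t(B)\ge\sigma L^2/16 .$$

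*Proof.* Start from a uniformly random state of a level-0 block whose height is within $\sigma$ of $1/2$. Let $X_i$ be the time-$t$ height of the state at step $i$, and let $D_i$ be the loss of the action taken there. The hypothesis gives
$$\mathbf E\sum_{i<L}D_i\le2\varepsilon.\tag{3}$$
Let $p(B)$ be the probability of visiting $B$. Given a visit, the state is uniform on $B$. All sums over blocks in this proof are over the live blocks.

*Step 1: trajectories often stay live.* Let $\psi(x)=\min\{(x-\frac12)^2,\frac1{16}\}$. This function is $\frac12$-Lipschitz and takes its maximum value $1/16$ outside $(1/4,3/4)$. We claim that for $i\le L-2$, given the current state and action,
$$\mathbf E[\psi(X_{i+1})]\le\psi(X_i)+D_i/2+9\sigma^2/4.\tag{4}$$

This is immediate if the state is not live. Otherwise let $y=X_i-D_i$ be the mean of $X_{i+1}$. If the action is an exit, the state was not yet live when that action arrived, so $y\le1/4$ and $\psi(y)=1/16$. If it is a split, Lemma 1 shows that $\psi(y)=(y-\frac12)^2$ and that the variance of $X_{i+1}$ is at most $9\sigma^2/4$. In both cases $\mathbf E[\psi(X_{i+1})]\le\psi(y)+9\sigma^2/4$, which gives (4).

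Since $\psi(X_0)\le\sigma^2$, (3) and (4) show that for every $i<L$,
$$\mathbf E[\psi(X_i)]\le\varepsilon+9L\sigma^2/4=\varepsilon+9/1024<1/32.$$
The state at each of these steps is therefore live with probability at least $1/2$. Hence
$$\sum_Bp(B)\ge L/2.\tag{5}$$

*Step 2: trajectories cannot concentrate on a few blocks.* Run an independent copy, marked by primes. Let $I_i$ indicate that the two copies occupy the same live block at step $i$. We claim that for $i<L$, given both current states and actions,
$$\mathbf E|X_{i+1}-X'_{i+1}|\ge|X_i-X_i'|-D_i-D_i'+\sigma I_i.\tag{6}$$

If $I_i=0$, this follows from Jensen's inequality. If $I_i=1$, then $X_i=X_i'$. By independence, it suffices to show that $\mathbf E|X_{i+1}-z|+D_i\ge\sigma$ for every constant $z$. For a split, Lemma 1 gives $\mathbf E|X_{i+1}-z|\ge\frac13\cdot3\sigma$. For an exit with success probability $y\le X_i<3/4$,
$$\mathbf E|X_{i+1}-z|+D_i\ge\min\{y,1-y\}+X_i-y\ge1/4\ge\sigma.$$
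This proves (6).

The variables $X_L$ and $X'_L$ are i.i.d. and take values in $\{0,1\}$, so $\mathbf E|X_L-X_L'|\le1/2$. Summing (6) and using (3) gives
$$\sigma\sum_Bp(B)^2\le\tfrac12+4\varepsilon\le1.\tag{7}$$

*Step 3: conclusion.* By Lemma 1 and (3),
$$\sum_Bp(B)(1-f_t(B))\le4\varepsilon/\delta=L/4.$$
Together with (5), this gives $\sum_Bp(B)f_t(B)\ge L/4$. By Cauchy–Schwarz and (7),
$$\sum_Bf_t(B)\ge\sum_Bf_t(B)^2\ge\frac{(L/4)^2}{\sum_Bp(B)^2}\ge\frac{\sigma L^2}{16}.\qquad∎$$

### Counting revisions

Take any policies $\pi_1,\dots,\pi_T$. For $2^L<t\le T$ and a level-$i$ block $B$, let $\tau_t(B)$ be the average over $s\in B$ of $\mathrm{TV}(\pi_t(\cdot|s),\pi_{t-2^i}(\cdot|s))$.

**Lemma 3.** *If $\sum_B\tau_t(B)\ge\sigma L^2/32$ for all $2^L<t\le T$, then $\mathrm{Rev}\ge2^{-14}ML/\varepsilon$.*

*Proof.* Bound each lag-$2^i$ distance by the sum of $2^i$ consecutive one-step distances. On summing over $t$, each one-step distance appears at most $2^i$ times. Since $|B|=w2^i$, the revision cost within $B$ is at least $w\sum_t\tau_t(B)$. Also $T-2^L\ge2^L/(2\delta)$. Therefore
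$$\mathrm{Rev}\ge w\cdot\frac{2^LL}{32\varepsilon}\cdot\frac{\sigma L^2}{32}=2^{-14}\frac{ML}\varepsilon.\qquad∎$$

**Proof of Theorem 1.** Let $L$ be the largest integer satisfying
$$L\le H/2,\qquad33L^{3/2}2^L\le S,\qquad L2^L\le16\varepsilon K.$$
The value $L=1$ qualifies. Since $L+1$ violates one of the conditions, $L=\Omega(\Lambda)$. Take $w=\lfloor S/(33L^{3/2}2^L)\rfloor$, so that $S/66\le M\le S/33$. The third condition gives $T\le K$. Pad the instance with isolated absorbing states and with repetitions of $a_T$.

A value at level 0 is $\gamma^L$ times the success probability, and $\gamma^L\ge1-L/H\ge1/2$. So Lemma 2 applies to each $\pi_t$, $t\le T$, in an $\varepsilon$-optimal sequence. Actions that are recent at level $i$ and time $t$ were unavailable at time $t-2^i$. Hence $\tau_t(B)\ge f_t(B)$, and Lemma 3 gives $\mathrm{Rev}=\Omega(S\Lambda/\varepsilon)$.

For smoothness, put $r=4/\rho$. By a volume comparison, a maximal $r$-separated subset of the unit $\ell_1$ ball has at least $r^{-d}\ge T$ points. Assign distinct points $e_u$ of this set to the actions $a_u$. Let $\lambda_u(e)=\max\{0,1-2\|e-e_u\|_1/r\}$, fix any transition kernel $P_0$, and define
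$$P(\cdot|s,e)=P_0(\cdot|s)+\sum_u\lambda_u(e)\big(P(\cdot|s,a_u)-P_0(\cdot|s)\big).$$
At most one $\lambda_u(e)$ is positive, so this is a transition kernel. Separation and the triangle inequality give $\sum_u|\lambda_u(e)-\lambda_u(e')|\le2\|e-e'\|_1/r$. The kernel is therefore $\rho$-Lipschitz. ∎

## C: Upper Bounds

**Proof of Theorem 2.** Let $L=\lceil2\log S\rceil+5$ and $\eta=\varepsilon/L$. Since $S\le2^{(L-5)/2}$ and $3L+2\le2^{(L+5)/2}$,
$$(3L+2)S\le2^L.\tag{8}$$
Let $n(s)$ count the repairs so far whose chosen set contained $s$. For the current policy $\pi$, define
$$z(s)=\varepsilon n(s)-3LV^\pi(s),\qquad\omega(s)=1+e^{z(s)},\qquad\Phi=\sum_s\big(z(s)+e^{z(s)}\big).$$
These quantities change only at repairs. We show by induction that $\Phi\le S$. This holds initially because $z\le0$.

Suppose $\Phi\le S$. Since $z\ge-3L$, (8) gives
$$\sum_s\omega(s)\le S+\Phi+3LS\le2^L.\tag{9}$$
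At a repair, $G_L$ is nonempty, so $\omega(G_L)\ge1$. If no $j<L$ met the selection condition, we would have $\omega(G_0)>2^L$, contradicting (9). The repair therefore selects $j<L$ with $\omega(G_j\setminus G_{j+1})\le\omega(G_{j+1})$.

On $G_{j+1}$, the value of $z$ falls by at least $3L\eta-\varepsilon=2\varepsilon$. On $G_j\setminus G_{j+1}$, it rises by at most $\varepsilon$. Elsewhere it does not rise. For any real $x$, replacing $z$ by $z+x$ changes $z+e^z$ by at most $(e^x-1)(1+e^z)$. So the change in $\Phi$ is at most
$$(e^\varepsilon-1)\,\omega(G_j\setminus G_{j+1})+(e^{-2\varepsilon}-1)\,\omega(G_{j+1})\le(e^\varepsilon+e^{-2\varepsilon}-2)\,\omega(G_{j+1}).$$
The factor $e^\varepsilon+e^{-2\varepsilon}-2$ is convex in $\varepsilon$, vanishes at $0$ and is negative at $1/4$. Thus $\Phi$ does not increase, which completes the induction.

By (9), $z(s)\le L$ at all times. Hence $\varepsilon n(s)\le4L\le8\log S+24$. Near-optimality and monotonicity follow from Property 1. ∎

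**Proof of Theorem 3.** At the $m$-th repair, use
$$\omega\equiv1,\qquad L_m=\lceil2\log(2+\varepsilon m)\rceil,\qquad\eta=\varepsilon/(2L_m).$$
The policy is $\varepsilon/2$-optimal initially and after every repair.

We first show that there are at most $N$ repairs. There are clearly at most $K$. In the smooth case, put $r=\varepsilon/(\rho H)$. Consider a repair at change $k$, and let $k'$ be the time of the preceding repair, or $1$ if there was none. Then $V_k(s)>V_{k'}(s)+\varepsilon/2$ for some $s$.

Suppose every action of $\mathcal M_k$ were within distance $r$ of an action of $\mathcal M_{k'}$. Since $V_{k'}\in[0,1]$, the Bellman optimality operator of $\mathcal M_k$ would raise $V_{k'}$ by at most $\rho r/2$. This would give $V_k\le V_{k'}+H\rho r/2=V_{k'}+\varepsilon/2$, a contradiction. (This is the covering argument behind Theorem 1 of Chandak et al.) Each repair therefore supplies an action more than $r$ from all actions present at the preceding one. By volume, the unit ball holds at most $(1+2/r)^d$ such points.

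Now consider the cost. If repair $m$ selects $j<L_m$, it revises at most $2|G_{j+1}|$ states and raises $\sum_sV^\pi(s)$ by at least $\eta|G_{j+1}|$. This sum never decreases and lies in $[0,S]$. So these repairs cost at most $4L_NS/\varepsilon$ in total.

If repair $m$ selects $j=L_m$, it revises at most $S2^{-L_m}\le S/(2+\varepsilon m)^2$ states. These costs sum to at most $S/(2\varepsilon)$. The theorem follows from $L_N\le3\log(2+\varepsilon N)$. ∎

## D: Upper Bound for Random Arrivals

Fix a state $s$ and write $\Delta_k=V_k(s)-V_{k-1}(s)\ge0$. The next lemma shows that two substantial improvements are unlikely to arrive close together.

**Lemma 4.** *For i.i.d. batches and $2\le k<m$, we have $\mathbf E[\Delta_k\Delta_m]\le(H/k)\,\mathbf E[\Delta_m]$.*

*Proof.* Let $V_k^{-j}$ be the optimal value using the first $k$ batches except batch $j$. Label each state $s'$ with one batch that contains $\pi_k^*(s')$. Without batch $j$, an agent can follow $\pi_k^*$ until it first visits a state labeled $j$. Values lie in $[0,1]$, so
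$$V_k(s)-V_k^{-j}(s)\le\sum_{i\ge0}\gamma^i\Pr(s_i\text{ is labeled }j\mid s_0=s,\pi_k^*).$$
Summing over $j$ gives $\sum_{j\le k}(V_k(s)-V_k^{-j}(s))\le H$ for every realization of the batches.

Both $V_k$ and $\Delta_m$ are symmetric functions of the first $k$ batches. Hence $\mathbf E[\Delta_k\Delta_m]=\mathbf E[(V_k(s)-V_k^{-j}(s))\Delta_m]$ for every $j\le k$. Averaging over $j$ proves the lemma. ∎

**Proof of Theorem 4.** Let $\lambda=\varepsilon/H^2$. Define *checkpoints* $k_1=1$ and $k_{r+1}=\lceil(1+\lambda)k_r\rceil$. At most $1+2\lambda^{-1}\ln K$ of them are at most $K$. The *window* $W_r=\{k\le K:k_r<k<k_{r+1}\}$ satisfies $\sum_{k\in W_r}1/k\le\lambda$.

Apply Theorem 3, with tolerance $\varepsilon/2$, to the checkpoint MDPs alone. This gives policies $\bar\pi_r$, which we deploy at the checkpoints. Their revision cost is at most $26(S/\varepsilon)\log(3+H^2\ln K)$.

Within $W_r$, a state $s$ follows $\bar\pi_r$ until the first $k$ at which $V_k(s)>V^{\bar\pi_r}(s)+\varepsilon$. We then say that $s$ *wakes*. It adopts $\pi_k^*(s)$ and follows the lazy rule for the rest of the window. Since $V_k$ is nondecreasing, the awake states are exactly the set $G$ of Property 1 for $\pi=\bar\pi_r$ and $\theta=\varepsilon$. By (2) and Property 1, every deployed policy is $\varepsilon$-optimal.

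Suppose $s$ wakes at $k'$ and the window ends at $k''$. By the triangle inequality, its extra cost is at most
$$2+\frac H\varepsilon\big(V_{k''}(s)-V_{k'}(s)\big),$$
where the 2 pays for waking and for returning to $\bar\pi_r$.

Waking implies $V_{k'}(s)-V_{k_r}(s)>\varepsilon/2$. So $s$ wakes at most $2/\varepsilon$ times in all. Moreover, whenever it wakes,
$$V_{k''}(s)-V_{k'}(s)\le\frac2\varepsilon\big(V_{k'}(s)-V_{k_r}(s)\big)\big(V_{k''}(s)-V_{k'}(s)\big)\le\frac2\varepsilon\sum_{\substack{k,m\in W_r\\k<m}}\Delta_k\Delta_m.$$
By Lemma 4 and $\sum_m\Delta_m\le1$, the expectation of the last expression, summed over all windows, is at most $2H\lambda/\varepsilon$. The expected extra cost of $s$ is therefore at most $4/\varepsilon+2H^2\lambda/\varepsilon^2=6/\varepsilon$. Altogether,
$$\mathbf E[\mathrm{Rev}]\le32\frac S\varepsilon\log(3+H^2\ln K)\le64\frac S\varepsilon\log(2+H\log K).\qquad∎$$

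## E: Lower Bound for Random Arrivals

**Proof of Theorem 5.** Put $\ell=\Lambda_{\rm iid}$, and use the instance of Appendix B with $L=\lfloor\ell/40\rfloor$. Then $L\ge\ell/80\ge\log(1/\varepsilon)$ and $L\le H/2$. Consequently,
$$2^{12}L2^L\le T\le2^{3L}.$$
Each of $S$, $K$ and $H\log K$ is at least $2^\ell-2\ge T^{10}$. In particular, $\log K\ge T^2$ or $H\ge T^2$.

Choose the largest $w$ with $33M\le S/2$, so that $M\ge S/132$. Any unused states are isolated and absorbing. It suffices to verify the hypothesis of Lemma 3 along a subsequence of the changes, because passing to a subsequence cannot increase the revision cost.

**Case 1: $\log K\ge T^2$.** Draw $a_u$ with probability proportional to $(4T)^{-u}$. The probability that $a_{u+1}$ first appears before $a_u$ is $1/(1+4T)$. So the first appearances are out of order with probability at most $1/4$.

Action $a_T$ has probability at least $(4T)^{-T}$, and $K\ge2^{T^2}\ge2(4T)^T$. It therefore fails to appear with probability at most $e^{-2}$. With probability at least $1/2$, all the actions appear in order within $K$ draws. The proof of Theorem 1 then applies to the times of their first appearances.

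**Case 2: $H\ge T^2$.** Here the MDP itself will put the actions in order. Add $T$ further actions $b_1,\dots,b_T$, called *keys*. For each block $B$, at level $i$, and each $u\le T$, add a *gate* with states $(m,q)$ for $0\le q\le m\le T$. The transitions are as follows.

- Playing $a_u$ in $B$ leads to state $(0,0)$ of the corresponding gate. Playing a key in $B$ has the same effect as playing $a_1$.
- From $(m-1,q)$, key $b_m$ leads to $(m,q+1)$. Every other action leads to $(m,q)$.
- From $(T,q)$, every action performs the original transition of $a_u$ at $B$ if $q\ge u$. Otherwise it leads to $\ominus_{i+1}$.

Each level now takes $T+2$ steps. Lengthen the $\oplus$ and $\ominus$ chains to match. There are at most $64\sqrt L\,2^L\le T$ blocks, so we have added at most $T^5\le S/2$ states. Since $L(T+2)\le H/2$, the value of a block state is its success probability times a fixed factor of at least $1/2$.

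Each arrival is a uniformly random key with probability $T^{-4}$, and a uniformly random $a_u$ otherwise. The first $T^3$ draws contain a key with probability at most $1/T$. They miss some $a_u$ with probability at most $Te^{-T^2/2}$. The $K$ draws miss some key with probability at most $Te^{-T^2}$. So with probability at least $1/2$, every $a_u$ arrives before the first key and all keys arrive. Assume this event.

Let *stage $t$* be the change at which the $t$-th distinct key appears, and let $\pi_t$ be the policy deployed then. At that stage, the gate of $a_u$ can be passed exactly when $u\le t$. Call $a_u$ *locked* if $u>t$.

At the block states, replace all keys and locked actions by $a_1$. This turns any stage-$t$ policy into a policy of the original instance that uses only $a_1,\dots,a_t$. By backward induction on the level, its success probabilities do not decrease. Conversely, playing $a_t$ in the blocks and using every available key in the gates succeeds with probability $h_t(s)$. The optimal success probability from a block state is therefore still $h_t(s)$.

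Apply Lemma 2 to the modified $\pi_t$. For $t>2^L$, action $a_1$ is not recent at any level, so the modification leaves $f_t$ unchanged. Thus $\pi_t$ itself satisfies
$$\sum_{B\text{ live at }t}f_t(B)\ge\sigma L^2/16.\tag{10}$$

It remains to show that the agent cannot adopt these actions in advance. Let $s$ be a level-$i$ state that is live at stage $t>2^L$. At stage $t-2^i$, its height $x$ was at least $1/4-\delta\ge1/8$. Suppose $\pi_{t-2^i}$ put probability $\mu$ on locked actions at $s$. Its success probability from $s$ was then at most $(1-\mu)x$. Near-optimality gives $\mu x\le2\varepsilon$, so $\mu\le16\varepsilon$.

Every action that is recent at level $i$ and stage $t$ was locked at stage $t-2^i$. Hence $\tau_t(B)\ge f_t(B)-16\varepsilon$ for each live block $B$. There are at most $L/\sigma=256\sigma L^2$ live blocks. By (10) and $\varepsilon\le2^{-17}$,
$$\sum_B\tau_t(B)\ge\sigma L^2\Big(\frac1{16}-2^{12}\varepsilon\Big)\ge\frac{\sigma L^2}{32}.$$
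Lemma 3 now gives $\mathrm{Rev}\ge2^{-14}ML/\varepsilon=\Omega(S\Lambda_{\rm iid}/\varepsilon)$. ∎
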